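# Multiobjective Optimization with a Separate Metric for Each Objective: Nesterov's Acceleration and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling removes imbalances among objectives whose curvatures differ in size, but not among objectives whose curvatures differ in shape. We study problems with $m$ objectives, each of which has condition number at most $\kappa$ in its own known metric. We ask how many Jacobian evaluations are needed to halve the standard merit function without worsening any objective. For one objective the answer is of order $\sqrt\kappa$. We give an accelerated proximal method that needs at most $80m^{1/4}\sqrt\kappa$ evaluations, however different the metrics are, and that also admits linear objectives. We then prove that every deterministic method needs $\Omega(\min\{\kappa,m^{1/6}\sqrt\kappa\}/\log 2m)$ evaluations, even for smooth, unconstrained and strongly convex problems. With $\kappa^{3+\delta}$ objectives the complexity is of order $\kappa$, so no acceleration is possible. Thus the gap between single-objective and multiobjective optimization is bounded independently of the imbalances, but grows polynomially with the number of objectives.

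**Keywords** Multiobjective optimization · Objective imbalances · Preconditioning · Acceleration · Oracle complexity

**Mathematics Subject Classification** 90C29 · 90C25 · 90C60

## 1 Introduction

A multiobjective optimization problem (MOP) rarely has a point that minimizes all of its objectives, so one looks for Pareto solutions. Descent methods, such as those of Fliege and Svaiter [10] and Tanabe et al. [15], approach a Pareto solution that is at least as good as the starting point in every objective. Minimizing a weighted sum gives no such guarantee.

These methods can be far slower than their counterparts for single-objective problems (SOPs). If the $i$-th objective is $L_i$-smooth and $\mu_i$-strongly convex, the linear rate of the proximal gradient method is governed by $\max_iL_i/\min_i\mu_i$ [16]. Chen, Tang and Yang [6] traced this to *objective imbalances* and asked how to bridge the gap between SOPs and MOPs. By scaling the objectives, they obtained rates governed by $\max_iL_i/\mu_i$ and, with Nesterov's acceleration, by its square root.

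Their condition numbers refer to one common norm. So do the accelerated rates for multiobjective, max-type and functionally constrained problems in [8, 14, 17, 19, 20]. An SOP, however, is easy as soon as it is well conditioned in *some* known metric, and different objectives may require incompatible metrics. Newton-type methods [2, 4, 9] give each objective its own matrix, but come with no accelerated global rate. The methods of [5, 7] combine scaling with one shared matrix. This leads to the following question: **if each objective is well conditioned in its own metric, is the MOP as easy as each of its objectives?**

We consider the composite problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F_i:=f_i+g_i,\quad i=1,\dots,m,\tag{MCOP}$$

where $f_i$ has condition number at most $\kappa$ relative to a known matrix $B_i$. Let $\mathcal N(m,\kappa)$ be the worst-case number of first-order oracle calls needed to halve the merit function without worsening any objective (Definition 2.2). The contributions are as follows.

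(i) We propose an accelerated method which, together with the unaccelerated one, gives

$$\mathcal N(m,\kappa)\le\min\{\lceil\kappa\rceil,\ 80\,m^{1/4}\sqrt\kappa\}.$$

Restarting yields a linear rate that depends only on $m$ and $\kappa$. In particular, a fixed number of objectives can be handled at the single-objective rate. The result covers every Chebyshev scalarization and allows linear objectives.

(ii) We prove that, for every $\delta>0$,

$$\mathcal N(m,\kappa)\ge c_\delta\min\{\kappa,\ m^{1/6-\delta}\sqrt\kappa\},$$

and that a logarithmic factor can replace the loss $m^{-\delta}$. Hence the general answer to the question is negative. The bounds match up to constants when $m$ is bounded and when $m\ge\kappa^{3+\delta}$. In between, the exponent of $m$ lies in $[1/6,1/4]$, and we do not determine it.

Several tools are borrowed. The method uses Nesterov's estimate functions [14] with iterates of Auslender–Teboulle type [3], aggregation and null steps from bundle methods [12], and a one-sided neighborhood of the central path similar to that of Ai and Zhang [1]. Its new element is a choice of barrier weights that repairs the error which acceleration causes in each metric. The lower bound uses the resisting oracle of Nemirovski and Yudin [13] and local smoothing as in [11]. Its new element is a family of objectives that hides a path in a graph.

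Section 2 fixes the model, and Section 3 treats the unaccelerated method. Section 4 presents and analyzes the accelerated method. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We write $[m]:=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex, $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the componentwise order. Let $B_1,\dots,B_m$ be positive semidefinite matrices whose sum is positive definite. Put

$$\|x\|_i^2:=\langle x,B_ix\rangle,\qquad \|x\|_\lambda^2:=\sum_{i\in[m]}\lambda_i\|x\|_i^2.$$

Each $g_i$ is proper, convex and lower semicontinuous. Each $f_i$ is differentiable and satisfies, for some $\kappa\ge1$ and all $y,z\in\mathbb R^n$,

$$\tfrac12\|z-y\|_i^2\le f_i(z)-f_i(y)-\langle\nabla f_i(y),z-y\rangle\le\tfrac\kappa2\|z-y\|_i^2.\tag{1}$$

The strongly convex setting of [6] is the case $B_i=\mu_iI$ and $\kappa=\max_iL_i/\mu_i$. A linear $f_i$ corresponds to $B_i=0$.

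**Definition 2.1.** A point $x$ is a *weakly Pareto solution* if no point is strictly better in every objective. For weights $\alpha\in\mathbb R^m_{++}$, the *merit function* [6, 18] is

$$u_0^\alpha(x):=\sup_{z\in\mathbb R^n}\min_{i\in[m]}\frac{F_i(x)-F_i(z)}{\alpha_i}.$$

On $\operatorname{dom}F$ it is nonnegative and vanishes exactly at the weakly Pareto solutions.

A method is given $\kappa$, the $B_i$, the $g_i$, the weights $\alpha$ and a point $x^0\in\operatorname{dom}F$. An *oracle call* at any $y\in\mathbb R^n$ returns $f_i(y)$ and $\nabla f_i(y)$ for all $i\in[m]$. Only oracle calls are counted, and convex subproblems built from known data are solved exactly.

**Definition 2.2.** $\mathcal N(m,\kappa)$ is the least number of calls with which some deterministic method returns, on every instance in every dimension, a point $\hat x$ such that

$$F(\hat x)\preceq F(x^0),\qquad u_0^\alpha(\hat x)\le\tfrac12u_0^\alpha(x^0).\tag{2}$$

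Our upper bounds concern the Chebyshev scalarization with an arbitrary reference vector $\zeta\in\mathbb R^m$:

$$\psi(x):=\max_{i\in[m]}\frac{F_i(x)-\zeta_i}{\alpha_i},\qquad\psi^*:=\min\psi.$$

The minimum exists because the average of the $m$ terms is strongly convex.

**Lemma 2.3.** *Let $\zeta=F(x^0)$ and $\epsilon\in[0,1]$. If $\psi(x)-\psi^*\le\epsilon(\psi(x^0)-\psi^*)$, then $F(x)\preceq F(x^0)$ and $u_0^\alpha(x)\le\epsilon u_0^\alpha(x^0)$.*

*Proof.* We have $\psi(x)\le\psi(x^0)=0$ and $u_0^\alpha(x^0)=-\psi^*$. Given $z$, choose an index $i$ that attains $\psi(z)$. Then $(F_i(x)-F_i(z))/\alpha_i\le\psi(x)-\psi^*$. ∎

Condition (1) is preserved when $F_i$ and $B_i$ are divided by $\alpha_i$, and when a constant is added to $F_i$. In Algorithms 1 and 2 and their analysis we may therefore assume

$$\psi=\max_{i\in[m]}F_i,\qquad\psi(x^0)=0.\tag{3}$$

## 3 Preconditioned proximal gradient method for MCOPs

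A call at $y$ provides the lower models

$$q_i(z;y):=f_i(y)+\langle\nabla f_i(y),z-y\rangle+\tfrac12\|z-y\|_i^2+g_i(z)\le F_i(z).$$

**Lemma 3.1.** *Let $x,v,z\in\operatorname{dom}F$, $\theta\in(0,1]$ and $y=(1-\theta)x+\theta v$. Then*

$$F_i((1-\theta)x+\theta z)\le(1-\theta)F_i(x)+\theta q_i(z;y)+\tfrac{\kappa\theta^2}2\|z-v\|_i^2-\tfrac\theta2\|z-y\|_i^2.\tag{4}$$

*In particular,*

$$F_i\big(x+\tfrac1\kappa(z-x)\big)\le\big(1-\tfrac1\kappa\big)F_i(x)+\tfrac1\kappa q_i(z;x).\tag{5}$$

*Proof.* Apply the upper bound in (1) at the point $(1-\theta)x+\theta z=y+\theta(z-v)$. The linearization of $f_i$ at $y$ is at most $f_i(x)$ at $x$, and $g_i$ is convex. This gives (4). For (5), take $v=x$ and $\theta=1/\kappa$. ∎

> **Algorithm 1 (preconditioned proximal gradient method).** For $k=0,1,\dots$, choose $z^k\in\arg\min_z\max_iq_i(z;x^k)$ and set $x^{k+1}:=x^k+(z^k-x^k)/\kappa$.

The next bound is essentially that of Doikov and Nesterov [8, Section 4], whose argument does not need a common norm.

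**Proposition 3.2.** *Algorithm 1 satisfies $\psi(x^{k+1})-\psi^*\le(1-1/\kappa)(\psi(x^k)-\psi^*)$. Hence it halves $\psi-\psi^*$ within $\lceil\kappa\rceil$ calls.*

*Proof.* Use (5) and $\max_iq_i(z^k;x^k)\le\psi^*$. ∎

Passing to a common metric does not accelerate this rate, as the following example shows.

**Example 3.3.** Let $f_1(x)=\frac12(Lx_1^2+x_2^2)$ and $f_2(x)=\frac12(x_1^2+Lx_2^2)$ with $L\ge1$. Then (1) holds with $\kappa=1$ and $B_i=\nabla^2f_i$. The condition number of $B_1$ relative to $B_2$ is $L^2$. So in any common Euclidean metric, and after any scaling, one of the two objectives has condition number at least $L$.

## 4 Preconditioned proximal method with Nesterov's acceleration for MCOPs

By (4), an accelerated step causes the error $\frac{\kappa\theta^2}2\|z-v\|_i^2$ in objective $i$. An estimate function for $\sum_i\lambda_iF_i$ controls only the average $\|z-v\|_\lambda^2$, so the error can be large when $\lambda_i$ is small. We therefore keep a slack $s_i>0$ in each objective and maintain a lower bound on the products $\lambda_is_i$. An objective whose product falls short receives a larger barrier weight in the next subproblem.

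### 4.1 The accelerated method

We assume $m\le\kappa^2$, since otherwise Algorithm 1 has the better bound. Set

$$N:=\lceil80m^{1/4}\sqrt\kappa\rceil,\qquad r_k:=\frac12\Big(\frac kN\Big)^3,\qquad\gamma_k:=\frac{16}k\qquad(64\le k\le N).$$

The state consists of a point $x$, slacks $s$, multipliers $\lambda$ and a pair $(b,v)$, which defines the estimate function

$$\phi(z):=-b+\tfrac12\|z-v\|_\lambda^2.$$

**Algorithm 2 (accelerated preconditioned proximal gradient method).**

1. Call the oracle at $x^0$ and put $V:=-\min_z\max_iq_i(z;x^0)$. If $V=0$, return $x^0$.

2. Find a solution $(z,t)$ of
$$\min_{z,t}\ t-\frac V{2m}\sum_{i\in[m]}\log\big(t-q_i(z;x^0)\big).\tag{6}$$
With $\sigma_i:=t-q_i(z;x^0)$, initialize
$$x:=x^0+\frac{z-x^0}\kappa,\quad s_i:=\frac{\sigma_i}\kappa,\quad\lambda_i:=\frac V{2m\sigma_i},\quad b:=\frac V2-t,\quad v:=z.$$

3. For $k=64,\dots,N-1$, write $r=r_k$, $r^+=r_{k+1}$, $\gamma=\gamma_k$ and $\theta=\gamma r$, and do the following.

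   (a) Compute the target, the deficits and the barrier weights:
   $$a:=\sqrt{\frac{rb}{16m}},\qquad d_i:=\max\{a-\sqrt{\lambda_is_i},0\},\qquad\omega_i:=\frac1r\Big(\frac54a+\frac{d_i}\gamma\Big)^2.\tag{7}$$

   (b) Call the oracle at $y:=(1-\theta)x+\theta v$ and find a solution $(z,t)$ of
   $$\min_{t\ge\phi(z)}\ (1-\gamma)\phi(z)+\gamma t-\gamma\sum_{i\in[m]}\omega_i\log\big(t-q_i(z;y)\big).\tag{8}$$

   (c) With $\sigma_i:=t-q_i(z;y)$, $\nu_i:=\omega_i/\sigma_i$ and $W:=\sum_i\omega_i$, set
   $$\lambda^+:=\Big(1-\gamma\sum_i\nu_i\Big)\lambda+\gamma\nu,\qquad v^+:=z,\qquad b^+:=\gamma W-(1-\gamma)\phi(z)-\gamma t.$$

   (d) If $r^+b^+\le(1-\gamma)rb$, make a *null step*: $x^+:=x$ and $s^+:=s$. Otherwise make a *serious step*:
   $$x^+:=(1-\theta)x+\theta z,\qquad s_i^+:=(1-\theta)s_i+\theta\sigma_i-\tfrac{\kappa\theta^2}2\|z-v\|_i^2.$$

   (e) Replace the state by $(x^+,s^+,\lambda^+,b^+,v^+)$.

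4. Return $x$.

Both subproblems are convex, and all calls are made in $\operatorname{dom}F$. By (3) we have $V\ge-\psi^*\ge0$, so $x^0$ is optimal if $V=0$. From now on, $V>0$.

### 4.2 Convergence analysis

We first record the optimality conditions of the subproblems, omitting the second argument of $q_i$.

**Lemma 4.1.** *The following statements hold.*

(i) *Problem (6) has a solution. The resulting $\lambda$ lies in $\Delta_m$, and $z$ minimizes $\sum_i\lambda_iq_i$ with minimum value $-b$.*

(ii) *If all $\lambda_i$ and $\omega_i$ are positive, then (8) has a solution and $\sum_i\nu_i\le1$. Moreover, $z$ minimizes*
$$\Phi:=\Big(1-\gamma\sum_i\nu_i\Big)\phi+\gamma\sum_i\nu_iq_i,$$
*and $\Phi(z)=-b^+$.*

*Proof.* We begin with (ii). The constraint bounds $t$ below by a strongly convex function of $z$. Each $q_i$ has an affine minorant, so the logarithms grow at most logarithmically in $t$. The objective is thus lower semicontinuous with bounded level sets, and a solution exists.

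The constraint is strictly feasible, so it has a multiplier $\gamma\pi\ge0$ with $\pi(t-\phi(z))=0$. The solution minimizes the Lagrangian

$$(1-\gamma+\gamma\pi)\phi(z)+\gamma(1-\pi)t-\gamma\sum_i\omega_i\log(t-q_i(z)).$$

Differentiation in $t$ gives $\sum_i\nu_i=1-\pi\le1$. For $z'\in\operatorname{dom}F$, replace $z$ by $z+\varepsilon(z'-z)$ and bound $\phi$ and the $q_i$ by convexity. The Lagrangian increases by at most $\varepsilon(\Phi(z')-\Phi(z))+O(\varepsilon^2)$, so $\Phi(z')\ge\Phi(z)$. Finally,

$$\Phi(z)=(1-\gamma)\phi(z)+\gamma\pi t+\gamma\sum_i\nu_i(t-\sigma_i)=-b^+.$$

Part (i) is proved in the same way, without $\phi$ and $\pi$. Here $t$ is bounded below by the strongly convex function $\frac1m\sum_iq_i(z)$. ∎

**Lemma 4.2.** *Let $\chi:=12\sqrt m/N$. At every index $k=64,\dots,N$, the numbers $b$, $s_i$ and $\lambda_i$ are positive, $\lambda\in\Delta_m$, and, with $a$ and $d$ as in (7),*

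$$\phi\le\sum_i\lambda_iF_i,\tag{9}$$

$$F_i(x)+s_i\le-r_kb\quad\text{for all }i\in[m],\tag{10}$$

$$\|d\|\le\chi a.\tag{11}$$

*Proof.* The choice of parameters and $m\le\kappa^2$ give

$$\tfrac{16}N\le\gamma\le\tfrac14,\qquad r\le\tfrac12,\qquad r^+\le\big(1+\tfrac\gamma5\big)r,\qquad\gamma^3r=\tfrac{2048}{N^3},\qquad\chi\le0.15.$$

*Initialization.* Lemma 4.1(i) and strong convexity in $\|\cdot\|_\lambda$ give (9). We also have $-b=\min\sum_i\lambda_iq_i\le-V$ and $t>\max_iq_i(z)\ge-V$. Hence $V\le b\le\frac32V$ and $t\le-b/2$. By (3) and (5),

$$F_i(x)+s_i\le\frac t\kappa\le-\frac b{2\kappa},\qquad\text{while}\qquad\lambda_is_i=\frac V{2m\kappa}\ge\frac b{3m\kappa}.$$

Since $r_{64}\le1/(2\kappa)$, we obtain (10) and $d=0$.

Now assume the assertions at an index $k<N$. Write $p_i:=\sqrt{\lambda_is_i}$, and mark quantities at index $k+1$ by $+$.

*The estimate function.* By Lemma 4.1(ii), $\lambda^+\in\Delta_m$ and

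$$\lambda_i^+\ge(1-\gamma)\lambda_i+\gamma\nu_i>0.\tag{12}$$

The function $\Phi$ is $1$-strongly convex in $\|\cdot\|_{\lambda^+}$, and (9) gives $\Phi\le\sum_i\lambda_i^+F_i$. So $\phi^+\le\Phi$, and (9) persists. In particular $b^+\ge-\psi^*$, which is positive by (10).

Next, (7) and (11) give

$$\sqrt{rW}\le\tfrac54a\sqrt m+\|d\|/\gamma\le2a\sqrt m,$$

that is, $W\le b/4$. Inserting $t\ge\phi(z)$ and $\phi(z)\ge-b$, respectively, into the definition of $b^+$ yields

$$b^+\le\big(1+\tfrac\gamma4\big)b-\tfrac12\|z-v\|_\lambda^2,\qquad\gamma t\le\big(1-\tfrac34\gamma\big)b-b^+.\tag{13}$$

*Null step.* Since $r^+b^+\le rb$, inequality (10) persists. Also $a^+/a\le\sqrt{1-\gamma}\le p_i^+/p_i$ by (12). Thus $d_i^+\le(a^+/a)d_i$, and (11) persists.

*Serious step: proof of (10).* By (4), (10), (13) and $\theta=\gamma r$,

$$F_i(x^+)+s_i^+\le-(1-\theta)rb+\theta t\le-r\Big(b^++\big(\tfrac34-r\big)\gamma b\Big).$$

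We have $r\le\frac12$, and $b\ge\frac45b^+$ by (13). The right-hand side is therefore at most $-r(1+\gamma/5)b^+\le-r^+b^+$.

*Serious step: proof of (11).* In a serious step,

$$b^+>\frac{1-\gamma}{1+\gamma/5}\,b\ge\big(1-\tfrac65\gamma\big)b.$$

Together with (13) and the test in step 3(d), this gives

$$\|z-v\|_\lambda^2\le3\gamma b,\qquad\tfrac{\sqrt3}2a\le a^+\le\big(1+\tfrac\gamma4\big)a.\tag{14}$$

Put $E_i:=\frac{\kappa\theta^2}2\|z-v\|_i^2$ and $Y_i:=\lambda_iE_i/p_i$. By (11), $p_i\ge a-d_i\ge\frac34a$. Using (14), $rb=16ma^2$ and $N^2\ge6400\kappa\sqrt m$, we obtain

$$\sum_iY_i\le\frac4{3a}\cdot\frac{\kappa\gamma^2r^2}2\cdot3\gamma b=\frac{2^{16}\kappa m}{N^3}a\le\frac{10.24\sqrt m}Na\le\frac{\sqrt3}2\chi a\le\chi a^+.\tag{15}$$

In particular $Y_i\le0.15a<(1-\gamma)p_i$. Since $\theta\le\gamma$,

$$\lambda_i\big((1-\theta)s_i-E_i\big)\ge p_i\big((1-\gamma)p_i-Y_i\big)>0.$$

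Hence $s_i^+=((1-\theta)s_i-E_i)+\theta\sigma_i$ is a sum of two positive terms. Apply the Cauchy–Schwarz inequality to this sum and the sum in (12), and recall that $\nu_i\sigma_i=\omega_i$:

$$
\begin{aligned}
p_i^+&\ge\sqrt{(1-\gamma)p_i\big((1-\gamma)p_i-Y_i\big)}+\sqrt{\gamma\theta\omega_i}\\
&\ge(1-\gamma)(a-d_i)-Y_i+\tfrac54\gamma a+d_i\\
&\ge\big(1+\tfrac\gamma4\big)a-Y_i\ \ge\ a^+-Y_i.
\end{aligned}
$$

Thus $d_i^+\le Y_i$, and (15) gives (11). ∎

**Theorem 4.3.** *Assume (1), and let $\alpha\in\mathbb R^m_{++}$, $\zeta\in\mathbb R^m$ and $\epsilon\in(0,1)$. With at most*

$$\min\{\lceil\kappa\rceil,\ 80m^{1/4}\sqrt\kappa\}\,\lceil\log_2(1/\epsilon)\rceil$$

*oracle calls one can find $x$ with $\psi(x)-\psi^*\le\epsilon(\psi(x^0)-\psi^*)$. For $\zeta=F(x^0)$, this point satisfies*

$$F(x)\preceq F(x^0),\qquad u_0^\alpha(x)\le\epsilon\,u_0^\alpha(x^0).$$

*Proof.* Let $m\le\kappa^2$. Algorithm 2 makes at most $N-63\le80m^{1/4}\sqrt\kappa$ calls. At index $N$ we have $r_N=\frac12$, so (9) and (10) give $\psi(x)\le-b/2\le\psi^*/2$. By (3), the gap has been halved.

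For every $m$, Algorithm 1 halves the gap within $\lceil\kappa\rceil$ calls, and this is the smaller bound when $m>\kappa^2$. Run the cheaper method $\lceil\log_2(1/\epsilon)\rceil$ times. Before each run, subtract a common constant from the objectives to restore (3). The last assertion is Lemma 2.3. ∎

**Remark 4.4.** (i) If all $B_i$ are positive definite, then $\psi$ is strongly convex. The restart points then converge linearly to its minimizer, which is a Pareto solution.

(ii) Taking $B_i=0$ for linear objectives and indicator functions for the $g_i$ covers the mixed linear and strongly convex problems of [6, Section 4.2]. The rate proved there concerns the iterates, and assumes that their limit is not weakly Pareto for the linear objectives alone. Theorem 4.3 concerns the merit function and needs no such assumption.

## 5 Lower complexity bounds for MCOPs

Every nonzero nonnegative combination of the $f_i$ satisfies (1) with the same $\kappa$ and the corresponding combination of the $B_i$. One might therefore expect the factor $m^{1/4}$ to be removable. We show that a polynomial factor is necessary.

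Throughout this section $g=0$, $x^0=0$ and every $B_i$ is positive definite. The notation is independent of Section 4.

### 5.1 Local smoothing

Fix $\kappa>1$ and a norm $|\cdot|$ induced by an inner product. For a convex function $h$, define

$$Sh(x):=\min_z\Big\{8h(z)+\frac{\kappa-1}2|z-x|^2\Big\}.$$

This Moreau envelope is convex and $(\kappa-1)$-smooth in $|\cdot|$. Hence $\frac12|\cdot|^2+Sh$, plus any linear function, satisfies (1) in this norm.

**Lemma 5.1.** *Let $h$ and $h'$ be convex and $\Lambda$-Lipschitz in $|\cdot|$, and let $\eta>16\Lambda^2/(\kappa-1)$.*

(i) *$8h-2\eta\le Sh\le8h$.*

(ii) *If $h(\cdot+\bar x)\le h$, then $Sh(\cdot+\bar x)\le Sh$.*

(iii) *If $h'(y)\le h(y)-\eta$, then $S\max\{h,h'\}=Sh$ near $y$.*

*Proof.* The Lipschitz property gives $Sh\ge8h-32\Lambda^2/(\kappa-1)$, and the choice $z=x$ gives $Sh\le8h$. Part (ii) follows by translating $z$. For (iii), the minimizer $z$ defining $Sh(x)$ satisfies $|z-x|\le8\Lambda/(\kappa-1)$. So $h'(z)-h(z)\le-\eta+2\Lambda|z-y|<0$ when $x$ is close to $y$. ∎

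We will need the classical single-objective lower bound for criterion (2).

**Lemma 5.2.** $\mathcal N(m,\kappa)\ge\sqrt\kappa/8$ *for all $m\ge1$ and $\kappa\ge1$.*

*Proof.* By repeating one objective, we may assume $m=1$. The functions $\frac12(x\pm1)^2$ show that at least one call is needed. This settles the case $\kappa<14$.

Otherwise let $T:=\lfloor\sqrt{\kappa/14}\rfloor\ge\sqrt\kappa/8$ and $\eta:=1/(50T)$, and put

$$h(x):=\max_{j\in[T]}\Big\{-\tfrac{\sqrt T}8\langle\xi_j,x\rangle-j\eta\Big\},\qquad f:=\tfrac12\|\cdot\|^2+Sh.$$

Suppose that a method makes $T-1$ calls, and regard its output $\hat x$ as query number $T$. Choose orthonormal vectors $\xi_j\in\mathbb R^{2T}$ successively, with $\xi_j$ orthogonal to the first $j$ queries. This is consistent because, by Lemma 5.1(iii), answer $j$ depends only on $\xi_1,\dots,\xi_j$.

Then $f(\hat x)\ge-8T\eta-2\eta\ge-\frac15$. On the other hand, $f(0)\le0$ and $f(T^{-1/2}\sum_j\xi_j)\le-\frac12$. Hence (2) fails. ∎

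### 5.2 A family of hard problems

Fix integers $\ell,T\ge1$ and $D,R\ge2$. Put $P:=R\ell$ and $M:=D^\ell$, and assume

$$M\ge2000P^2,\qquad m>2PDM,\qquad\kappa\ge13000PT^2.\tag{16}$$

Define

$$\beta:=\frac1{100P},\qquad K:=\frac{2\ell D}\beta,\qquad\eta:=\frac\beta{2T},\qquad\varsigma:=\frac{\beta^2}{256DP}.$$

**The graph.** We use a layered de Bruijn graph. Each of the levels $0,\dots,P$ has one node for every word in $[D]^\ell$. An edge leads to the next level by deleting the first letter and appending any letter. Fix a root $o$ at level $0$.

Split the edges into blocks $E_1,\dots,E_R$, each spanning $\ell$ consecutive steps. Then $|E_\rho|=\ell DM\ge K$. For every pair of words $(a,a')$, a block contains exactly one path from $a$ at its first level to $a'$ at its last level. We call it the *segment* $(a,a')$. An edge fixes $\ell+1$ of these $2\ell$ letters, so it lies on a fraction $1/(DM)$ of the segments of its block.

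**The variables and metrics.** A point $x$ consists of a scalar $p_v$ for each node $v$, and a scalar $r_e$ and a vector $w_e\in\mathbb R^{(R+1)T}$ for each edge $e$. For an edge $e\in E_\rho$ from $v$ to $v'$, put $c_e:=p_v-p_{v'}$ and

$$\|x\|_e^2:=c_e^2+r_e^2+\|w_e\|^2+\beta^2p_o^2+\frac1K\sum_{e'\in E_\rho}r_{e'}^2+\varsigma\|x\|^2.\tag{17}$$

Let $\operatorname{top}_\rho(r)$ be the average of the $K$ largest values $r_{e'}$ with $e'\in E_\rho$. This function is sublinear and $K^{-1/2}$-Lipschitz in those coordinates.

**The hidden data.** These are a path $\Pi$ from $o$ to a node $v^*$ at level $P$, and vectors $\xi_{e,1},\dots,\xi_{e,2T}$ for each edge $e$. The vectors of each edge are orthonormal, with one exception: $\xi_{e,2T}=0$ for $e\in\Pi$.

**The objectives.** For $e\in E_\rho$, define

$$
\begin{aligned}
h_{e,0}(x)&:=\max\{0,\ c_e-r_e,\ \operatorname{top}_\rho(r)-\beta p_o\},\\
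h_{e,j}(x)&:=r_e-\beta p_o-\sqrt{2T}\,\langle\xi_{e,j},w_e\rangle-j\eta\qquad(j\in[2T]),
\end{aligned}
$$

and $h_e:=\max_{0\le j\le2T}h_{e,j}$. These functions are convex and $\Lambda$-Lipschitz in $\|\cdot\|_e$, where $\Lambda^2=2T+2\le4T$. By (16), Lemma 5.1 applies in this norm. The objectives are

$$
\begin{aligned}
f_e(x)&:=\tfrac12\|x\|_e^2-4(r_e+\beta p_o)+Sh_e(x),\\
\tilde f_e(x)&:=r_e-2p_o+\tfrac\varsigma2\|x\|^2,\\
f_*(x)&:=\tfrac12p_o^2-p_o+\tfrac1{20}\sum_{v\text{ at level }P}p_v^2+\tfrac\varsigma2\|x\|^2.
\end{aligned}
$$

We take $f_e$ and $\tilde f_e$ for each of the $PDM$ edges, with weight $\alpha_i=\beta$. The remaining objectives are copies of $f_*$, with weight $\alpha_i=1$.

The function $f_e$ satisfies (1) in the metric (17). The quadratics $\tilde f_e$ and $f_*$ satisfy (1) with their own Hessians. None of these metrics depends on the hidden data. Since $h_e\ge0=h_e(0)$, we have $Sh_e\ge0$, and all objectives vanish at $0$.

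The next lemma shows that a successful output must locate the end of the hidden path.

**Lemma 5.3.** *We have $u_0^\alpha(0)\le\frac12$. If $F(x)\preceq0$ and $|p_{v^*}|\le\frac1{20}$, then $u_0^\alpha(x)\ge\frac13$.*

*Proof.* The first assertion follows from $f_*\ge-\frac12$. For the second, we bound the coordinates of $x$ and then exhibit a better point.

From $f_*(x)\le0$ we get $p_o\ge0$ and $\varsigma\|x\|^2\le1$. Let $e\in\Pi$. The piece $h_{e,2T}$ gives $r_e\le h_e(x)+\beta p_o+\beta$. By $f_e(x)\le0$ and Lemma 5.1(i),

$$8h_e(x)-\beta\le4(r_e+\beta p_o)\le4h_e(x)+8\beta p_o+4\beta.$$

Thus $h_e(x)\le2\beta p_o+\frac54\beta$, and so

$$c_e\le h_e(x)+r_e\le5\beta p_o+4\beta.$$

Summing along $\Pi$ gives $p_o-p_{v^*}\le0.05p_o+0.04$. Hence $p_o\le0.1$. The inequalities $\tilde f_e(x)\le0$ now give $r_e\le0.2$ for every edge $e$.

Call an edge a *boundary edge* if exactly one of its endpoints lies on $\Pi$. There are $2(D-1)$ of them between any two consecutive levels. Define $\bar x$ by

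$$\bar p_v:=1\ \text{ on the nodes of }\Pi,\qquad\bar r_e:=1,\quad\bar w_e:=\frac1{\sqrt{2T}}\sum_j\xi_{e,j}\ \text{ on boundary edges},$$

with all other coordinates zero. Then $|\bar c_e|=\bar r_e$ for every $e$, $\operatorname{top}_\rho(\bar r)\le\beta$ and $\|\bar x\|^2\le4DP$. Consider the passage from $x$ to $x+\bar x$.

- Translation by $\bar x$ does not increase $h_{e,0}$, and it decreases every $h_{e,j}$ with $j\ge1$ by $\beta$. By Lemma 5.1(ii), $Sh_e$ does not increase.
- Since $\varsigma\|\bar x\|^2\le\beta^2/64$, the term $\frac\varsigma2\|x\|^2$ increases by at most $\beta/8+\beta^2/128\le\beta/4$.
- The last three terms of (17) therefore increase $\frac12\|x\|_e^2$ by at most $0.6\beta^2+0.7\beta+\beta/4\le\beta$.
- The first three terms of (17) change only on boundary edges. From $f_e(x)\le0$ we have $\|x\|_e^2\le8(r_e+\beta p_o)\le2$. So these terms increase $\frac12\|x\|_e^2$ by at most $(\sqrt2\sqrt3+\frac32)\bar r_e\le4\bar r_e$.

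The linear part of $f_e$ decreases by $4\bar r_e+4\beta$. Hence $f_e$ decreases by at least $3\beta$. The function $\tilde f_e$ decreases by at least $1-\beta/4\ge\beta$. Finally,

$$f_*(x)-f_*(x+\bar x)\ge\tfrac12-p_o-\tfrac1{10}\big(p_{v^*}+\tfrac12\big)-\tfrac\beta4\ge0.34.$$

Dividing by the weights gives $u_0^\alpha(x)\ge\frac13$. ∎

### 5.3 Complexity analysis

We now show that the path can be kept hidden. To learn whether an edge $e$ lies on $\Pi$, a method must make $2T$ calls at which $r_e$ is among the $K$ largest values in its block. It can therefore examine only a small part of each block in advance.

**Proposition 5.4.** *Under (16), $\mathcal N(m,\kappa)>(R-1)T$.*

*Proof.* Take a deterministic method that makes $(R-1)T$ calls, adding dummy calls if necessary. We construct the hidden data while it runs. The segment of $\Pi$ in block $\rho$ is fixed at *time $\rho$*, which means after $(\rho-1)T$ calls.

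*Answering the calls.* Each edge has a counter, initially zero. At a query $y$, select in each block $K$ edges with the largest values of $r_e$, and increase their counters by one.

When the counter of $e$ reaches $j\le2T$, fix $\xi_{e,j}$ as follows. If $j=2T$ and $e$ lies on the part of $\Pi$ fixed so far, take $\xi_{e,j}=0$. Otherwise take a unit vector orthogonal to $\xi_{e,1},\dots,\xi_{e,j-1}$ and to the $w_e$-parts of all queries so far, including $y$. The dimension $(R+1)T$ permits this.

Answer the call with each $h_e$ replaced by the maximum of $h_{e,0}$ and the pieces fixed so far. After the method has stopped and $\Pi$ is complete, fix the remaining vectors by the same rule.

*Consistency of the answers.* Consider a query $y$ and an edge $e$ whose updated counter is $j_0<2T$. For every $j>j_0$ we have

$$h_{e,j}(y)=r_e-\beta p_o-j\eta.$$

If $e$ was selected at $y$, then $h_{e,j_0}(y)=r_e-\beta p_o-j_0\eta$. Otherwise $r_e\le\operatorname{top}_\rho(r)$, so $h_{e,0}(y)\ge r_e-\beta p_o$. In both cases every omitted piece lies at least $\eta$ below a retained one. By Lemma 5.1(iii), the answer agrees with the final function $f_e$. If $j_0\ge2T$, no piece was omitted.

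*Choosing the path.* Let $U_1:=\emptyset$. For $\rho\ge2$, let $U_\rho$ be the set of edges of $E_\rho$ whose counter is at least $T$ at time $\rho-1$. Call a segment of block $\rho$ *free* if it avoids $U_\rho$.

The edges of a free segment have counters below $2T$ at time $\rho$. So if $\Pi$ consists of free segments, then $\xi_{e,2T}=0$ on all of $\Pi$, as required.

Each call increases $K$ counters in a block, so $|U_\rho|\le KR$. The fraction of segments that are not free is therefore at most

$$\frac{KR}{DM}=\frac{200P^2}M\le\frac1{10}.$$

Call a word $a$ *good for block $\rho$* if at least half of the segments $(a,a')$ of that block are free. By Markov's inequality, at most one fifth of the words are not good.

The word $a_0$ of the root is good for block $1$. Suppose that $\rho<R$ and that $a_{\rho-1}$ is good for block $\rho$. At time $\rho$ the set $U_{\rho+1}$ is known. Since $\frac12>\frac15$, we can choose a word $a_\rho$ that is good for block $\rho+1$ and for which $(a_{\rho-1},a_\rho)$ is free. Append this segment to $\Pi$.

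At time $R$ the output $\hat x$ is determined. At least $M/2$ free segments start at $a_{R-1}$. Complete $\Pi$ with one whose endpoint $v^*$ has the smallest $|\hat p_{v^*}|$.

*Failure of the output.* Suppose that $F(\hat x)\preceq0$. Then $f_*(\hat x)\le0$ gives $\sum_v\hat p_v^2\le10$, where the sum runs over level $P$. Since $M\ge8000$, it follows that $\hat p_{v^*}^2\le20/M\le1/400$. By Lemma 5.3,

$$u_0^\alpha(\hat x)\ge\tfrac13>\tfrac12u_0^\alpha(0).$$

So (2) fails. ∎

**Theorem 5.5.** *For all $m\ge1$ and $\kappa\ge1$, the following statements hold, even on smooth, unconstrained and strongly convex problems.*

(i) *With an absolute constant $c>0$,*
$$\mathcal N(m,\kappa)\ge\frac{c}{\log2m}\min\{\kappa,\ m^{1/6}\sqrt\kappa\}.$$

(ii) *For each integer $\ell\ge1$, with a constant $c_\ell>0$ depending only on $\ell$,*
$$\mathcal N(m,\kappa)\ge c_\ell\min\{\kappa,\ m^{\ell/(6\ell+4)}\sqrt\kappa\}.$$

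*Proof.* Suppose that $R\ge2$, that the first two conditions of (16) hold, and that $\kappa\ge13000P$. Proposition 5.4 with $T:=\lfloor\sqrt{\kappa/(13000P)}\rfloor$ gives

$$\mathcal N(m,\kappa)\ge\frac{\sqrt{P\kappa}}{460\,\ell}.\tag{18}$$

(i) Let $Q:=\min\{\kappa,m^{1/3}\}/13000$. If $Q$ is below a suitable absolute constant, Lemma 5.2 suffices. Otherwise take

$$D:=2,\qquad\ell:=\lceil\log_2(2000Q^2)\rceil,\qquad R:=\lfloor Q/\ell\rfloor\ge2.$$

Then $Q/2\le P\le Q$, $M\ge2000P^2$ and $2PDM\le16000Q^3<m$. Since $\ell=O(\log2m)$, the claim follows from (18).

(ii) Let $Q:=\min\{\kappa,m^{\ell/(3\ell+2)}\}$ and $R:=\lfloor c'Q\rfloor$, where $c'>0$ depends only on $\ell$. If $R<2$, then $Q$ is bounded and Lemma 5.2 suffices. Otherwise take $D:=\lceil(2000P^2)^{1/\ell}\rceil$. Then $M\ge2000P^2$, and $2PDM\le C_\ell P^{3+2/\ell}$ for a constant $C_\ell$. For small $c'$ this is less than $m$, and $13000P\le\kappa$. Now apply (18). ∎

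Combining Theorems 4.3 and 5.5 gives the two sharp cases.

**Corollary 5.6.** *For bounded $m$, we have $\mathcal N(m,\kappa)=\Theta(\sqrt\kappa)$. For fixed $\delta>0$ and $m\ge\kappa^{3+\delta}$, we have $\mathcal N(m,\kappa)=\Theta(\kappa)$, and the unaccelerated Algorithm 1 attains this order.*

**Remark 5.7.** The lower bound also restricts linear rates. Suppose that a deterministic method guarantees $F(x^k)\preceq F(x^0)$ and $u_0^\alpha(x^k)\le Ce^{-k/\tau}u_0^\alpha(x^0)$ after $k$ calls, where $C\ge1$ and $\tau$ depend only on $m$ and $\kappa$. Then $\lceil\tau\log2C\rceil\ge\mathcal N(m,\kappa)$.

## 6 Conclusions

When each objective has its own metric, optimizing all of them at once costs at most a factor $O(m^{1/4})$ more oracle calls than optimizing one. This factor does not depend on how the curvatures differ in size or shape. A polynomial factor in $m$ is unavoidable for deterministic methods, and polynomially many objectives rule out acceleration altogether.

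Three questions remain open.

- What is the exact exponent of $m$ between $1/6$ and $1/4$? We know that acceleration is possible for $m=o(\kappa^2)$ and impossible for $m\ge\kappa^{3+\delta}$.
- Does the lower bound extend to randomized methods, or to oracles that evaluate different objectives at different points in one call?
- How accurately must (8) be solved? This matters for a practical implementation, and we have not tested the method numerically.
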